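# Optimal rates of drift estimation around a stable Cox-Ingersoll-Ross model

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li and Ma estimated both coefficients of the drift $a-bx$ of an $\alpha$-stable Cox-Ingersoll-Ross model at the rate $n^{-(\alpha-1)/\alpha}$ from $n$ low frequency observations. Their estimators do not use the law of the jumps. We determine how far this rate can be improved when that law is unknown. We consider uniform classes of stationary subcritical continuous-state branching processes with immigration that satisfy Grey's condition and have branching jump tails $O(u^{-\alpha})$, where $1<\alpha<2$. If the immigration jumps have a bounded moment of order $\beta\ge\alpha$, the minimax rate for $a$ is $n^{-(\beta-1)/(2\beta-\alpha)}$, while the minimax rate for $b$ is that of Li and Ma. If the immigration jumps are restricted by a tail envelope, the rate $n^{-1/2}$ is attainable for $a$ exactly when the envelope forces them to be bounded. Without immigration jumps, as in the stable model, an explicit estimator of $a$ obeys a Gaussian central limit theorem.

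## 1. Introduction

The interest rate model of Cox et al. (1985) is a positive diffusion with linear drift and square root volatility. Its heavy tailed counterpart, the *stable Cox-Ingersoll-Ross model* (SCIR-model), solves

$$dX_t=(a-bX_t)\,dt+\sigma X_{t-}^{1/\alpha}\,dZ_t. \tag{1.1}$$

Here $a,b,\sigma>0$, $1<\alpha<2$, and $Z$ is a centered pure-jump Lévy process with Lévy measure $du/(\alpha\Gamma(-\alpha)u^{1+\alpha})$ on $(0,\infty)$; see Fu and Li (2010).

The model belongs to the *continuous-state branching processes with immigration* (CBI-processes) of Kawazu and Watanabe (1971). A subcritical CBI-process with finite mean is specified by a branching mechanism and an immigration mechanism,

$$\phi(z)=bz+\kappa z^2+\int_0^\infty(e^{-zu}-1+zu)\,m(du),\qquad \psi(z)=az-\int_0^\infty(e^{-zu}-1+zu)\,\nu(du),$$

where $a,b>0$, $\kappa\ge0$, $\int(u\wedge u^2)\,m(du)<\infty$ and $\int u\,\nu(du)\le a$. At the state $x$ it has drift $a-bx$ and jump kernel $x\,m(du)+\nu(du)$. Its transition semigroup is given by

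$$\int e^{-zy}P_t(x,dy)=e^{-xv_t(z)-w_t(z)},\qquad \int_{v_t(z)}^z\frac{dy}{\phi(y)}=t,\qquad w_t(z)=\int_0^t\psi(v_s(z))\,ds. \tag{1.2}$$

The SCIR-model has $\phi(z)=bz+\sigma^\alpha z^\alpha/\alpha$ and $\nu=0$.

*Weighted conditional least squares estimators* (WCLSEs) were developed for discrete branching processes by Wei and Winnicki (1990). They were studied for the diffusion model by Overbeck and Rydén (1997), and for CBI-processes under moment conditions by Huang et al. (2011). The closest earlier work is Li and Ma (2015). They showed that the WCLSEs $(\check b_n,\check a_n)$ computed from $X_0,X_1,\dots,X_n$ in (1.1) have errors of order $n^{-(\alpha-1)/\alpha}$, with a stable limit law. Barczy et al. (2021) studied least squares for Galton-Watson processes with heavy tailed immigration and finite offspring variance. Barczy et al. (2019) treated continuous observations of (1.1) with an added Brownian term, and Bayraktar and Clément (2023) treated high frequency observations of (1.1). Xu (2016) estimated the immigration jump density of a jump-diffusion model at low frequency.

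The WCLSEs use only the linearity of the conditional mean, so they apply when $m$ and $\nu$ are unknown. We ask how well any estimator can do in that situation. A *model* will mean the law $\mathbf P$ of a stationary CBI-process. Fix $1<\alpha<2$ and $K\ge2$, write $v=v_1$, and let $\mathscr C$ be the class of models with

$$K^{-1}\le a,b\le K,\qquad \phi(z)-bz\le Kz^\alpha\quad(0\le z\le1),\qquad v(\infty)\le K. \tag{1.3}$$

The second condition gives $m(u,\infty)=O(u^{-\alpha})$. The third is a uniform version of Grey's condition $\int^\infty dz/\phi(z)<\infty$, which Li and Ma use for ergodicity. For $\alpha\le\beta<\infty$ put

$$\mathscr C_\beta=\Big\{\mathbf P\in\mathscr C:\int_0^\infty u^\beta\,\nu(du)\le K\Big\},\qquad \mathscr C_\infty=\{\mathbf P\in\mathscr C:\nu(K,\infty)=0\}.$$

We also fix an arbitrary SCIR-model $\mathbf P_*$ of index $\alpha$, with drift $a_*-b_*x$. We take $K$ so large that $\mathbf P_*\in\mathscr C$ and $a_*,b_*\in(K^{-1},K)$.

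Our main result is that, for $\alpha\le\beta\le\infty$, the minimax rate in probability for $a$ over $\mathscr C_\beta$ is $n^{-r(\beta)}$, where

$$r(\beta)=\frac{\beta-1}{2\beta-\alpha},\qquad r(\infty)=\frac12. \tag{1.4}$$

This exponent equals that of Li and Ma at $\beta=\alpha$ and increases strictly with $\beta$. For $b$, their rate is optimal on every $\mathscr C_\beta$, and even on the subclass where $\nu=0$. For example, if $\alpha=3/2$ and $\beta=2$, the optimal rates are $n^{-2/5}$ for $a$ and $n^{-1/3}$ for $b$. An estimator that attains the optimal rate on the class cannot converge faster even at the single model $\mathbf P_*$. We also show that an everywhere positive envelope on the tail of $\nu$, however fast it decays, rules out the uniform rate $n^{-1/2}$ for $a$.

The lower bounds hold for continuous observation on $[0,n]$, and those for $a$ hold even when $\phi$ is known. They use alternatives outside the family (1.1), so they do not restrict estimators designed for that parametric family alone.

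The upper bounds for $a$ come from an identity in which $\phi$ does not appear. The stationary law $\mu$ has Laplace transform $L=e^{-G}$ with $G'=\psi/\phi$. Hence (1.2) gives

$$\int_{v(z)}^z\frac{G'(y)}{\psi(y)}\,dy=1,\qquad z>0. \tag{1.5}$$

Both $G$ and $v$ can be estimated by averages of bounded functions. Put

$$\hat L(z)=\frac1n\sum_{k=1}^ne^{-zX_{k-1}},\qquad \hat h(y)=\frac{\hat L(1+y)}{\hat L(y)},\qquad Y(z)=\frac{\sum_{k=1}^ne^{-X_{k-1}-zX_k}}{\sum_{k=1}^ne^{-zX_k}}.$$

Let $\hat G=-\log\hat L$, and let $\hat v(z)$ be the smallest minimizer of $|\hat h(y)-Y(z)|$ over $y\in[0,z]$. When $\nu=0$, identity (1.5) suggests the estimator

$$a_n^\circ=\int_{\hat v(1)}^1\frac{\hat G'(z)}{z}\,dz. \tag{1.6}$$

It uses neither $\alpha$ nor $K$. We prove that $\sqrt n(a_n^\circ-a)$ is asymptotically Gaussian for every model in $\mathscr C$ with $\nu=0$, and so for every stationary SCIR-model.

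For finite $\beta$ we solve (1.5) near zero with a polynomial in place of $z/\psi(z)$, in the manner of Richardson extrapolation. This estimator uses $\alpha$ and $\beta$. For $\beta=\infty$ we prove that $a$ is a Lipschitz function of the law of $(X_0,X_1)$, using normal families of entire functions. We then take a minimum distance estimator over the class, as Neumann and Reiß (2009) did for Lévy processes. The idea of combining the stationary law with a one-step transition to recover a generator goes back to Hansen and Scheinkman (1995).

The lower bound for $b$ adapts the usual rare value argument for heavy tailed means; see Devroye et al. (2016). For $a$ we hide $nR^{-\beta}$ immigration jumps of size about $R$ in the fluctuations of $nR^{-\alpha}$ branching jumps of the same size. The statements at a single model follow the reasoning of Brown and Low (1996).

Section 2 collects uniform estimates for CBI-processes. Section 3 treats the empirical transforms and the explicit estimators. The Lipschitz property is proved in Section 4, and the alternatives are constructed in Section 5. The main theorems are stated and proved in Section 6.

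**Notation.** Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$ and $\bar X=n^{-1}\sum_{k=1}^nX_{k-1}$. Positive constants $c,C$ depend only on $\alpha,\beta,K$ unless otherwise indicated. The symbols $O$ and $O_p$ are uniform over the class considered. We write $\|\cdot\|_{\rm var}$ for the supremum of the absolute value over events. An estimator is set to zero when its formula is undefined.

## 2. CBI-processes and uniform estimates

Throughout, $\alpha\le\beta\le\infty$. We use the following standard facts; see Li (2011, Chapter 3). The process has càdlàg paths without negative jumps, and

$$\mathbf E(X_1\mid X_0)=e^{-b}X_0+ab^{-1}(1-e^{-b}),\qquad \mathbf EX_0=a/b.$$

The functions $\psi,v_t,G$ are Laplace exponents of infinitely divisible laws on $[0,\infty)$. Their derivatives at zero are $a$, $e^{-bt}$ and $a/b$. By the Lévy-Khintchine formula, any such exponent $g$ is analytic on $\mathbb H$ and satisfies

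$$|g'(z)|\le g'(0),\qquad \operatorname{Re}g(z)\ge g(\operatorname{Re}z),\qquad |g(z)|\le2g(\infty). \tag{2.1}$$

**Lemma 2.1.** *Every sequence in $\mathscr C_\beta$ has a subsequence along which $\psi,v,G$ converge, locally uniformly on $\mathbb H$, to the corresponding functions of a model in $\mathscr C_\beta$. No model in $\mathscr C_\beta$ has a stationary law carried by a point or an arithmetic progression. Moreover,*

$$H:=L(1)L(3)-L(2)^2\ge c. \tag{2.2}$$

*Proof.* Consider the measures on $[0,\infty)$ given by

$$\Lambda_1=2\kappa\delta_0+(u\wedge u^2)\,m(du),\qquad \Lambda_2=\Big(a-\int u\,\nu(du)\Big)\delta_0+u\,\nu(du).$$

For fixed $z>0$, the quantities $\phi(z)-bz$ and $\psi(z)$ are integrals of bounded continuous functions against $\Lambda_1$ and $\Lambda_2$, respectively. By (1.3), the total masses are bounded and $\Lambda_1(T,\infty)\le CT^{1-\alpha}$ for $T\ge1$. The condition on $\nu$ makes the measures $\Lambda_2$ tight.

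Choose a subsequence along which $b$ converges and both measures converge weakly. Then $\phi$ and $\psi$ converge on $(0,\infty)$. So do $v$ and $G$, by (1.2) and $G'=\psi/\phi\le K^2$. The conditions defining $\mathscr C_\beta$ pass to the limit. Vitali's theorem and (2.1) give convergence on $\mathbb H$.

If $\mu$ is a point mass, then $\psi/\phi$ is constant. Since $\psi$ is concave and $\phi$ is convex, both are linear, which contradicts $v(\infty)<\infty$. If $\mu$ is carried by an arithmetic progression, the paths stay in that progression. Having no negative jumps, they are nondecreasing, so stationarity gives $X_1=X_0$. The formula for the conditional mean then forces $X_0=a/b$, which was just excluded.

Finally, $H>0$ by the strict Cauchy-Schwarz inequality, and compactness gives (2.2). $\square$

**Lemma 2.2.** *On $\mathscr C_\beta$ we have, for $0<z\le2$,*

$$v(z)\ge cz,\qquad \psi(z)\ge cz,\qquad \phi(z)\le Cz,$$

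$$|v(z)-e^{-b}z|\le Cz^\alpha,\qquad |G'(z)-a/b|\le Cz^{\alpha-1},\qquad \mathbf E[(zX_0)\wedge(zX_0)^2]\le Cz^\alpha.$$

*Proof.* The function $(\phi(z)-bz)/z^2$ is nonincreasing, so $0\le\phi(z)-bz\le Cz^\alpha$ on $[0,2]$. Hence $\phi(z)\le Cz$. The equation $\partial_tv_t=-\phi(v_t)$ now gives $v(z)\ge cz$ and

$$0\le e^{-b}z-v(z)=\int_0^1e^{-b(1-t)}\big[\phi(v_t(z))-bv_t(z)\big]\,dt\le Cz^\alpha.$$

For $x\ge0$, the function $e^{-x}-1+x$ is comparable to $x\wedge x^2$, which is at most $x^\alpha$. Since $\int u^\alpha\nu(du)\le C$, we get $0\le az-\psi(z)\le Cz^\alpha$. As $\psi$ is increasing, it follows that $\psi(z)\ge cz$ on $[0,2]$. The estimate of $G'=\psi/\phi$ follows from those of $\psi$ and $\phi$. Lastly,

$$\mathbf E[e^{-zX_0}-1+zX_0]=[e^{-G(z)}-1+G(z)]+[az/b-G(z)]\le Cz^\alpha.\qquad\square$$

The next lemma is the coupling estimate of Li and Ma (2015), with immigration jumps allowed.

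**Lemma 2.3.** *For a model in $\mathscr C$, $t\ge1$ and $x\ge0$,*

$$\|P_t(x,\cdot)-\mu\|_{\rm var}\le C(1+x)e^{-t/K}. \tag{2.3}$$

*Hence the process is strongly mixing with a uniform geometric rate, and for measurable $|g|\le1$,*

$$\operatorname{Var}\Big(\frac1n\sum_{k=1}^ng(X_{k-1},X_k)\Big)\le\frac Cn. \tag{2.4}$$

*Proof.* By (1.2), $P_t(x,\cdot)$ is the convolution of $P_t(0,\cdot)$ with a law that has mass $e^{-xv_t(\infty)}$ at zero. Thus $\|P_t(x,\cdot)-P_t(0,\cdot)\|_{\rm var}\le xv_t(\infty)$. Also $v_t(\infty)=v_{t-1}(v(\infty))\le Ke^{-b(t-1)}$. Integration against $\mu$ and the triangle inequality give (2.3).

By the Markov property, the $\mu$-integral of the left side of (2.3) bounds the strong mixing coefficient at lag $t$. Summing covariances gives (2.4). $\square$

## 3. Empirical Laplace transforms

In this section all models belong to $\mathscr C_\beta$. For small $z$ we need a sharper bound than (2.4).

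**Lemma 3.1.** *For all $z>0$ we have $\operatorname{Var}(e^{-zX_0})\le Cz^\alpha$ and $\mathbf E|\hat L(z)-L(z)|^2\le Cz^\alpha/n$.*

*Proof.* The first variance is at most $\mathbf E(1-e^{-zX_0})^2$. The bound follows from Lemma 2.2 for $z\le2$ and is trivial for $z>2$. By (1.2) and the Cauchy-Schwarz inequality,

$$|\operatorname{Cov}(e^{-zX_0},e^{-zX_k})|\le|\operatorname{Cov}(e^{-zX_0},e^{-v_k(z)X_0})|\le Cz^\alpha e^{-\alpha bk/2}.$$

Summation over $k$ completes the proof. $\square$

Define

$$\hat H=\hat L(1)\hat L(3)-\hat L(2)^2=\frac1{2n^2}\sum_{j,k=0}^{n-1}e^{-X_j-X_k}(e^{-X_j}-e^{-X_k})^2.$$

By (2.2) and Lemma 3.1, we have $\hat H\ge c$ with probability tending uniformly to one.

**Proposition 3.2.** *For any deterministic $z=z_n\in(0,1]$,*

$$\hat v(z)-v(z)=O_p\big(\sqrt{z^\alpha/n}\big).$$

*Proof.* For $0\le y\le1$, differentiation gives

$$\hat h'(y)=\frac1{2n^2\hat L(y)^2}\sum_{j,k=0}^{n-1}e^{-y(X_j+X_k)}(X_j-X_k)(e^{-X_k}-e^{-X_j})\ge\hat H. \tag{3.1}$$

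Since $v(z)\in[0,z]$, the definition of $\hat v$ yields

$$\hat H\,|\hat v(z)-v(z)|\le2\,|Y(z)-\hat h(v(z))|.$$

The variables $D_k=e^{-zX_k}-e^{-v(z)X_{k-1}-w_1(z)}$ are martingale differences, and $\mathbf ED_k^2\le\operatorname{Var}(e^{-zX_k})\le Cz^\alpha$. By the definition of $\hat h$,

$$Y(z)-\hat h(v(z))=\frac{\sum_{k=1}^ne^{-X_{k-1}}D_k-\hat h(v(z))\sum_{k=1}^nD_k}{\sum_{k=1}^ne^{-zX_k}}. \tag{3.2}$$

Both sums in the numerator are $O_p(\sqrt{nz^\alpha})$, and $0\le\hat h\le1$. By Jensen's inequality, the denominator is at least $n\exp(-n^{-1}\sum_{k=1}^nX_k)$. The average in this exponent has mean at most $K^2$, which proves the result. $\square$

We now construct the estimator of $a$ for finite $\beta$. Let $J$ be the integer with $J<\beta\le J+1$, and let $\lambda=J^{-1}n^{-1/(2\beta-\alpha)}$. Define the $J\times J$ matrix

$$\hat A_{ij}=\lambda^{-j}\int_{\hat v(i\lambda)}^{i\lambda}z^{j-1}\hat G'(z)\,dz,\qquad 1\le i\le J,\quad 0\le j\le J-1.$$

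With $\mathbf 1=(1,\dots,1)^\top$, set

$$\tilde a_n=1/(\hat A^{-1}\mathbf 1)_0. \tag{3.3}$$

**Proposition 3.3.** *For $\alpha\le\beta<\infty$ we have $\tilde a_n-a=O_p(n^{-r(\beta)})$.*

*Proof.* Let $A$ be defined like $\hat A$, with $v,G$ in place of $\hat v,\hat G$. The substitution $z=i\lambda y$ and Lemma 2.2 give

$$A_{ij}=i^j\,\frac ab\int_{e^{-b}}^1y^{j-1}\,dy+O(\lambda^{\alpha-1}).$$

The leading matrix is a fixed Vandermonde matrix times a diagonal matrix whose diagonal entries lie in $[c,C]$. Thus $\|A^{-1}\|\le C$ for large $n$.

We first bound the bias. For $x\ge0$,

$$\Big|e^{-x}-\sum_{j=0}^J\frac{(-x)^j}{j!}\Big|\le C(x^J\wedge x^{J+1})\le Cx^\beta.$$

Also $\int u^j\nu(du)\le2K$ for $1\le j\le J$. Hence $\psi(z)/z=\pi(z)+O(z^{\beta-1})$, where $\pi$ is a polynomial of degree at most $J-1$ with bounded coefficients and $\pi(0)=a$.

Let $\sum_{j<J}c_jz^j$ be the Taylor polynomial of $1/\pi$ at zero. Its coefficients are bounded and $c_0=1/a$. Since $J\ge\beta-1$ and $\psi(z)\ge cz$,

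$$\frac z{\psi(z)}=\sum_{j=0}^{J-1}c_jz^j+O(z^{\beta-1}),\qquad 0<z\le1.$$

Insert this into (1.5) at the points $i\lambda$. With $\mathbf c=(c_j\lambda^j)_{j<J}$ we obtain

$$A\mathbf c=\mathbf 1+O(\lambda^{\beta-1}). \tag{3.4}$$

We next bound the random error. Write

$$\hat A_{ij}-A_{ij}=\lambda^{-j}\int_{v(i\lambda)}^{i\lambda}z^{j-1}(\hat G-G)'(z)\,dz+\lambda^{-j}\int_{\hat v(i\lambda)}^{v(i\lambda)}z^{j-1}\hat G'(z)\,dz.$$

By integration by parts and $v(i\lambda)\ge c\lambda$, the absolute value of the first term is at most

$$\frac C\lambda\Big(|\hat G-G|(i\lambda)+|\hat G-G|(v(i\lambda))\Big)+\frac C{\lambda^2}\int_{v(i\lambda)}^{i\lambda}|\hat G-G|(z)\,dz.$$

On $[0,1]$, Jensen's inequality gives $|\hat G-G|\le e^{\bar X+K^2}|\hat L-L|$. Our choice of $\lambda$ gives $\sqrt{\lambda^\alpha/n}\le C\lambda^\beta$. By Lemma 3.1, the first term is therefore $O_p(\lambda^{\beta-1})$.

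In the second term we have $0\le\hat G'\le\bar X$. By Proposition 3.2, the interval of integration has length $O_p(\lambda^\beta)$, which is of smaller order than $\lambda$. This term is also $O_p(\lambda^{\beta-1})$.

It follows that $\|\hat A^{-1}\|\le C$ with probability tending uniformly to one. By (3.4),

$$\hat A^{-1}\mathbf 1-\mathbf c=\hat A^{-1}\big[\mathbf 1-A\mathbf c+(A-\hat A)\mathbf c\big]=O_p(\lambda^{\beta-1}).$$

Since $c_0=1/a$ and $\lambda^{\beta-1}\le n^{-r(\beta)}$, the result follows. $\square$

The WCLSE of $b$ is $\check b_n=-\log\check\gamma_n$, where $(\check\gamma_n,\check\rho_n)$ minimizes $\sum_{k=1}^n(X_k-\gamma X_{k-1}-\rho)^2/(1+X_{k-1})$. Its rate in the SCIR-model extends uniformly to our classes.

**Proposition 3.4.** *For $\alpha\le\beta\le\infty$ we have $\check b_n-b=O_p(n^{-(\alpha-1)/\alpha})$.*

*Proof.* Put $W_k=(1+X_{k-1})^{-1}$ and $\varepsilon_k=X_k-\mathbf E(X_k\mid X_{k-1})$. With bars denoting averages over $1\le k\le n$, the normal equations give

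$$\check\gamma_n-e^{-b}=\frac{\overline W\,\bar\varepsilon-\overline{W\varepsilon}}{(1+\bar X)\overline W-1}.$$

The denominator equals $(2n^2)^{-1}\sum_{j,k=1}^nW_jW_k(X_{j-1}-X_{k-1})^2$, which is at least $\hat H$.

Let $\xi_k$ be either $n^{-1/\alpha}\varepsilon_k$ or $n^{-1/\alpha}W_k\varepsilon_k$. These are martingale differences. Since $|\varepsilon_k|\le X_k+X_{k-1}+C$, Lemma 2.2 gives $\mathbf E(|\xi_k|\wedge\xi_k^2)\le C/n$. Split $\xi_k$ according to whether $|\xi_k|\le1$, and center both parts conditionally. Then

$$\mathbf E\Big|\sum_{k=1}^n\xi_k\Big|\le\big(n\mathbf E[\xi_1^2;|\xi_1|\le1]\big)^{1/2}+2n\mathbf E[|\xi_1|;|\xi_1|>1]\le C.$$

So the numerator is $O_p(n^{1/\alpha-1})$. As $e^{-b}\ge e^{-K}$, the claim follows. $\square$

## 4. Stability of the immigration mechanism

In this section all models belong to $\mathscr C_\infty$. Then $\psi$ is entire and

$$|\psi(z)|\le K|z|e^{K|\operatorname{Re}z|}. \tag{4.1}$$

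For two distribution functions on $[0,\infty)^2$, define

$$\varrho(F,\tilde F)=\int_0^\infty\!\!\int_0^\infty\frac{|F-\tilde F|(x,y)}{(1+x)^2(1+y)^2}\,dx\,dy+\int_0^\infty\frac{|F-\tilde F|(x,\infty)}{(1+x)^2}\,dx.$$

For a given model, $F$ denotes the distribution function of $(X_0,X_1)$. Put $\Theta(y,\zeta)=L(y+\zeta)/L(\zeta)$. By (1.2) and stationarity,

$$\Phi(y,z):=\mathbf Ee^{-yX_0-zX_1}=L(z)\,\Theta(y,v(z)),\qquad y\ge0,\ z\in\mathbb H. \tag{4.2}$$

The first lemma allows us to recover $v$ from (4.2) at complex arguments.

**Lemma 4.1.** *For every compact $D\subset\mathbb H$ there is a constant $C_D$ such that, for all models and all $\zeta,\zeta'\in D$,*

$$|\zeta-\zeta'|\le C_D\sup_{1\le y\le2}|\Theta(y,\zeta)-\Theta(y,\zeta')|.$$

*Proof.* Otherwise there are models and points $\zeta_j\ne\zeta_j'$ in $D$ for which the difference quotients of $\Theta$ tend to zero for all $y\in[1,2]$. By Lemma 2.1 we may assume that the models converge and that $\zeta_j\to\zeta$ and $\zeta'_j\to\zeta'$. We consider the limiting model.

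If $\zeta\ne\zeta'$, uniqueness of Laplace transforms gives $e^{-\zeta x}/L(\zeta)=e^{-\zeta'x}/L(\zeta')$ for $\mu$-almost all $x$. Then $\mu$ is carried by a point or an arithmetic progression.

If $\zeta=\zeta'$, locally uniform convergence gives $\partial_\zeta\Theta(y,\zeta)=0$. This means $G'(y+\zeta)=G'(\zeta)$ for $1\le y\le2$. Then $G$ is linear and $\mu$ is a point mass. Both cases contradict Lemma 2.1. $\square$

The second lemma is a classical consequence of a bounded logarithmic integral; compare Koosis (1988, Chapters III and VI).

**Lemma 4.2.** *Let $f_j$ be entire functions with $|f_j(z)|\le B_j(1+|z|)e^{K|\operatorname{Re}z|}$, where the constants $B_j$ may be unbounded. If*

$$\sup_j\int_{\mathbb R}\frac{\log^+|f_j(1+i\xi)|}{1+\xi^2}\,d\xi<\infty,$$

*then $\{f_j\}$ is uniformly bounded on every compact subset of $\mathbb C$.*

*Proof.* For a bounded analytic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values. Apply this Poisson-Jensen inequality to $f_j(z)e^{-K(z-1)}/z$ on $\operatorname{Re}z>1$, and to $f_j(z)e^{K(z-1)}/(2-z)$ on $\operatorname{Re}z<1$. On these half-planes, $\log|z|$ and $\log|2-z|$ respectively equal their Poisson integrals. Thus, for $x\ne0$,

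$$\log^+|f_j(1+x+iy)|\le K|x|+\frac1\pi\int_{\mathbb R}\frac{|x|\log^+|f_j(1+i\xi)|}{x^2+(y-\xi)^2}\,d\xi.$$

The integral of the Poisson kernel over a fixed bounded set of points $(x,y)$ is $O((1+\xi^2)^{-1})$. Hence the functions $\log^+|f_j|$ are bounded in $L^1$ on each disc. The sub-mean value inequality finishes the proof. $\square$

**Proposition 4.3.** *Any two models $\mathbf P,\tilde{\mathbf P}\in\mathscr C_\infty$ satisfy*

$$|a-\tilde a|\le\max_{|z|\le2K}|\psi(z)-\tilde\psi(z)|\le C\varrho(F,\tilde F).$$

*Proof.* The first inequality is Cauchy's estimate. Write $\varrho=\varrho(F,\tilde F)$, $\Delta=\psi-\tilde\psi$ and $\|\Delta\|=\max_{|z|\le2K}|\Delta(z)|$.

*Step 1: comparison of $G$ and $v$.* We have

$$L(z)=z\int_0^\infty e^{-zx}F(x,\infty)\,dx,\qquad \Phi(y,z)=yz\int_0^\infty\!\!\int_0^\infty e^{-yx-zx'}F(x,x')\,dx\,dx'.$$

Therefore, for $1\le y\le2$ and $\operatorname{Re}z\ge\epsilon>0$,

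$$|L-\tilde L|(z)+|L'-\tilde L'|(z)+|\Phi-\tilde\Phi|(y,z)\le C_\epsilon|z|\varrho. \tag{4.3}$$

By (2.1), $|L(z)|\ge e^{-K^2|z|}$. Hence $G'-\tilde G'$ and $\Theta-\tilde\Theta$ are $O(\varrho)$ on each compact subset of $\mathbb H$. The same holds for $G-\tilde G$, by integration from $z=1$.

For $\operatorname{Re}z\ge1/2$, Lemma 2.2 and (2.1) show that $v(z)$ and $\tilde v(z)$ lie in the fixed compact set $D=\{\zeta:\operatorname{Re}\zeta\ge c,\ |\zeta|\le2K\}$. From (4.2) and (4.3) we get

$$|L(z)|\,|\Theta(y,v(z))-\Theta(y,\tilde v(z))|\le C|z|\varrho.$$

Lemma 4.1 and $|G'|\le K^2$ now give

$$|L(z)|\big(|v-\tilde v|(z)+|G\circ v-\tilde G\circ\tilde v|(z)\big)\le C|z|\varrho,\qquad \operatorname{Re}z\ge1/2. \tag{4.4}$$

*Step 2: an approximate equation for $\Delta$.* Put $U=L\cdot(G\circ v)'$ and $V=LG'=-L'$. Both are analytic on $\mathbb H$ and bounded in modulus by $K^2|L|\le K^2$. Differentiating (1.5) and continuing analytically, we obtain

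$$U(z)\psi(z)=V(z)\psi(v(z)),\qquad z\in\mathbb H. \tag{4.5}$$

Since $|G'|\le K^2$, the values of $|L|$ on a disc of radius $1/2$ in $\mathbb H$ differ by a bounded factor. Cauchy's estimate applied to (4.4), together with (4.3), thus gives $|U-\tilde U|+|V-\tilde V|\le C|z|\varrho$ for $\operatorname{Re}z\ge1$. By (4.5) for both models,

$$U\Delta-V\,\Delta\circ v=(\tilde U-U)\tilde\psi+V(\tilde\psi\circ v-\tilde\psi\circ\tilde v)+(V-\tilde V)\,\tilde\psi\circ\tilde v.$$

We bound the middle term by (4.4), using $|V|\le K^2|L|$ and $|\tilde\psi'|\le K$ on $\mathbb H$. This gives

$$|U(z)\Delta(z)-V(z)\Delta(v(z))|\le C|z|^2\varrho,\qquad \operatorname{Re}z\ge1. \tag{4.6}$$

Step 1 and (1.5) for $\tilde{\mathbf P}$ also give $\int_{v(1)}^1(G'/\tilde\psi)\,dz=1+O(\varrho)$. Subtracting (1.5) for $\mathbf P$ yields

$$\Big|\int_{v(1)}^1\frac{G'(z)\Delta(z)}{\psi(z)\tilde\psi(z)}\,dz\Big|\le C\varrho. \tag{4.7}$$

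*Step 3: compactness.* Suppose the proposition fails. Then there are pairs of models with $\|\Delta_j\|>j\varrho_j$. By Lemma 2.1 we may assume that both sequences of models converge. Put $f_j=\Delta_j/\|\Delta_j\|$, and let $U_j$ be the function $U$ of the first model in the $j$th pair. Since $|v|\le2K$ for every model, (4.6) implies

$$|f_j(1+i\xi)|\le\frac{C(1+\xi^2)}{|U_j(1+i\xi)|}.$$

By (4.5) and Lemma 2.2, every model has $U(2)=L(2)\psi(v(2))/\phi(2)\ge c$. The Poisson-Jensen inequality at the point $2$ and the bound $|U_j|\le K^2$ then give

$$\int_{\mathbb R}\log^+\frac1{|U_j(1+i\xi)|}\,\frac{d\xi}{1+\xi^2}\le C.$$

In view of (4.1), Lemma 4.2 applies. By Montel's theorem, a subsequence of $f_j$ converges locally uniformly on $\mathbb C$ to an entire function $f$ with $f(0)=0$ and $\|f\|=1$.

*Step 4: identification of the limit.* All symbols now refer to the limiting models. By (4.6) and analytic continuation, $Uf=V\,f\circ v$ on $\mathbb H$. On $(0,\infty)$ the functions $U,V,\psi$ are strictly positive, so (4.5) shows that $f/\psi$ is invariant under $v$. For $z>0$ it follows that

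$$\frac{f(z)}{\psi(z)}=\lim_{k\to\infty}\frac{f(v_k(z))}{\psi(v_k(z))}=\frac{f'(0)}a=:\theta.$$

Thus $f=\theta\psi$, and $\theta\ne0$ because $\|f\|=1$. Dividing (4.7) by $\|\Delta_j\|$ and passing to the limit gives $\theta\int_{v(1)}^1(G'/\tilde\psi)\,dz=0$. The integral is strictly positive, which is a contradiction. $\square$

## 5. Perturbations of the stable model

Let $\phi_*$, $m_*$ and $\mu_*$ be the branching mechanism, branching jump measure and stationary law of $\mathbf P_*$. Its exponent $G_*(z)$ is asymptotic to a positive multiple of $z^{2-\alpha}$ as $z\to\infty$. Hence

$$\int x^{-1}\mu_*(dx)=\int_0^\infty e^{-G_*(z)}\,dz<\infty. \tag{5.1}$$

For $R\ge1$ put $p=m_*(R,2R]=c_*R^{-\alpha}$, where $c_*>0$ depends only on $\mathbf P_*$. Let $\Pi$ be the restriction of $m_*/p$ to $(R,2R]$, and let $\chi(z)=\int(1-e^{-zu})\,\Pi(du)$. We use two alternatives.

The model $\mathbf P^R$ has mechanisms $(\phi_*+p\chi,\ a_*z)$. It is obtained by deleting the branching jumps with sizes in $(R,2R]$. It has $\nu=0$, $a=a_*$ and

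$$pR\le b-b_*\le2pR. \tag{5.2}$$

For $q>0$, the model $\mathbf P^{R,q}$ has mechanisms $(\phi_*,\ a_*z+q\chi)$. It has $\nu=q\Pi$, $b=b_*$ and

$$qR\le a-a_*\le2qR. \tag{5.3}$$

In both models $\phi\ge\phi_*$ and $\phi(z)-bz\le\phi_*(z)-b_*z$. So the first belongs to $\mathscr C$ when $R$ is large, and the second when $qR$ is small.

**Proposition 5.1.** *There is a constant $C_*$, depending only on $\mathbf P_*$, with the following property. Fix $M>0$. For each large $n$, let $\mathbf P_n\in\mathscr C$ be either a model $\mathbf P^R$ with $nR^{-\alpha}\le M$, or a model $\mathbf P^{R,q}$ with $nq^2R^\alpha\le M$. Then, for any events $E_n\in\sigma(X_t:0\le t\le n)$:*

*(i) $\limsup_n|\mathbf P_n(E_n)-\mathbf P_*(E_n)|\le\sqrt{C_*M}$;*

*(ii) for all large $n$, if $\mathbf P_n(E_n)\ge1/2$, then $\mathbf P_*(E_n)\ge e^{-3C_*M}/8$.*

*Proof.* Start from the law $\mu_*$ and run the dynamics of $\mathbf P^R$. Interlace this with additional jumps of law $\Pi$, occurring at rate $g(X_{t-})$. Comparing generators shows that the choices

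$$g(x)=0,\qquad g(x)=g_*(x):=px,\qquad g(x)=px+q$$

give the dynamics of $\mathbf P^R$, $\mathbf P_*$ and $\mathbf P^{R,q}$, respectively.

Let $g$ be the rate belonging to $\mathbf P_n$, and write $\mathbf E_g$ for the expectation in this construction. If $g=0$, then $\mathbf E_gX_t\le a_*/b_*$. If $g(x)=px+q$, then by (1.2) the law of $X_t$ is the convolution of $\mu_*$ with a law on $[0,\infty)$. In that case $\mathbf E_gX_t^{-1}$ is at most the integral in (5.1), and in particular $g_*(X_t)>0$ almost surely.

Record the path on $[0,2n]$ together with the times $\tau_i$ of the additional jumps. By the likelihood formula for point processes (Jacod, 1975), the density of the construction with rate $g$ relative to that with rate $g_*$ is

$$\prod_{\tau_i\le2n}\frac{g}{g_*}(X_{\tau_i-})\,\exp\Big\{-\int_0^{2n}(g-g_*)(X_t)\,dt\Big\}.$$

By compensation and $\log y\le y-1$, the relative entropy is

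$$\mathbf E_g\int_0^{2n}\Big(g\log\frac g{g_*}-g+g_*\Big)(X_t)\,dt\le\mathbf E_g\int_0^{2n}\frac{(g-g_*)^2}{g_*}(X_t)\,dt.$$

The last integrand is $pX_t$ in the first case and $q^2/(pX_t)$ in the second. In both cases the entropy is at most $C_*M$.

Let $\mathbf Q_n$ be the law of $(X_{n+t})_{0\le t\le n}$ in the construction with rate $g$. With rate $g_*$ this segment has law $\mathbf P_*$. Relative entropy does not increase under measurable maps, so the entropy of $\mathbf Q_n$ relative to $\mathbf P_*$ is at most $C_*M$. By (2.3) and the Markov property, $\|\mathbf Q_n-\mathbf P_n\|_{\rm var}\to0$ for paths on $[0,n]$.

Pinsker's inequality gives (i). In (ii) we have $\mathbf Q_n(E_n)\ge1/3$ for large $n$. The claim then follows from the entropy inequality

$$\mathbf Q_n(E_n)\log\frac1{\mathbf P_*(E_n)}\le C_*M+\log2.\qquad\square$$

## 6. Optimal rates of the estimators

Recall that $1<\alpha<2$, that all models are stationary, and that $\mathbf P_*\in\mathscr C$ is an arbitrary SCIR-model of index $\alpha$ with $a_*,b_*\in(K^{-1},K)$. We say that an estimator $T_n$ of a parameter $\vartheta$ *attains the rate* $n^{-r}$ on a class if

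$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{\mathbf P}\mathbf P\big(n^r|T_n-\vartheta|>t\big)=0,$$

where the supremum is over that class. All upper bounds below use only $X_0,X_1,\dots,X_n$. In the lower bounds, $T_n$ may use the whole path on $[0,n]$.

**Theorem 6.1.** *Let $\alpha\le\beta\le\infty$, and let $r=r(\beta)$ be given by (1.4).*

*(i) Some estimator of $a$ attains the rate $n^{-r}$ on $\mathscr C_\beta$. For finite $\beta$ one can take (3.3).*

*(ii) For every estimator $T_n$ and every $t>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathbf P\in\mathscr C_\beta,\ \phi=\phi_*}\mathbf P\big(n^r|T_n-a|>t\big)>0.$$

*(iii) If $T_n$ attains the rate $n^{-r}$ on $\mathscr C_\beta$, then for every $t>0$,*

$$\liminf_{n\to\infty}\mathbf P_*\big(n^r(T_n-a_*)>t\big)>0.$$

*Proof.* For finite $\beta$, part (i) is Proposition 3.3.

For $\beta=\infty$, let $\hat F_n$ be the empirical distribution function of the pairs $(X_{k-1},X_k)$, $1\le k\le n$. By (2.4), $\mathbf E\varrho(\hat F_n,F)\le Cn^{-1/2}$. Enumerate a countable $\varrho$-dense subset of $\mathscr C_\infty$. Select its first member whose distance from $\hat F_n$ is within $1/n$ of the infimum, and let $T_n$ be the coefficient $a$ of that member. This choice is measurable, and Proposition 4.3 gives

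$$\mathbf E|T_n-a|\le C\big(2\mathbf E\varrho(\hat F_n,F)+1/n\big)\le Cn^{-1/2}.$$

For the lower bounds, let $\epsilon>0$ and $\mathbf P_n=\mathbf P^{R,q}$, where

$$R=\epsilon n^{1/(2\beta-\alpha)},\quad q=(2R)^{-\beta}\qquad\text{if }\beta<\infty,$$

$$R=1,\quad q=\epsilon^{-1}n^{-1/2}\qquad\text{if }\beta=\infty.$$

In the first case $\int u^\beta\nu(du)\le1$, and in the second $\nu(2,\infty)=0$. Since $qR\to0$, we have $\mathbf P_n\in\mathscr C_\beta$ for large $n$. The quantity $nq^2R^\alpha$ does not depend on $n$. By Proposition 5.1 there is $\delta=\delta(\epsilon)>0$ such that, for large $n$,

$$\mathbf P_n(E_n)\ge1/2\quad\Longrightarrow\quad\mathbf P_*(E_n)\ge\delta. \tag{6.1}$$

By (5.3), the gap $n^r(a(\mathbf P_n)-a_*)$ is at least $2^{-\beta}\epsilon^{1-\beta}$ in the first case and $\epsilon^{-1}$ in the second. It can be made as large as we wish. Put $E_n=\{n^r(T_n-a_*)>t\}$.

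For (ii), make the gap exceed $2t$. If $\mathbf P_n(E_n)<1/2$, the error under $\mathbf P_n$ exceeds $tn^{-r}$ with probability at least $1/2$. Otherwise, by (6.1), the error under $\mathbf P_*$ exceeds $tn^{-r}$ with probability at least $\delta$.

For (iii), choose $t_0$ with $\sup_{\mathbf P\in\mathscr C_\beta}\mathbf P(n^r|T_n-a|>t_0)\le1/2$ for large $n$. Make the gap exceed $t+t_0$. Then $\mathbf P_n(E_n)\ge1/2$, and (6.1) applies. $\square$

The dependence of the estimator on $\beta$ cannot be removed without a loss in rate.

**Corollary 6.2.** *Let $\alpha\le\beta<\beta'\le\infty$. No estimator of $a$ attains both the rate $n^{-r(\beta)}$ on $\mathscr C_\beta$ and the rate $n^{-r(\beta')}$ on $\mathscr C_{\beta'}$.*

*Proof.* Since $r(\beta')>r(\beta)$, the second property gives $n^{r(\beta)}(T_n-a_*)\to0$ in $\mathbf P_*$-probability. By Theorem 6.1(iii), this is incompatible with the first. $\square$

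**Theorem 6.3.** *For $\alpha\le\beta\le\infty$, the WCLSE $\check b_n$ attains the rate $n^{-(\alpha-1)/\alpha}$ on $\mathscr C_\beta$. For every estimator $T_n$ and every $t>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathbf P\in\mathscr C,\ \nu=0}\mathbf P\big(n^{(\alpha-1)/\alpha}|T_n-b|>t\big)>0.$$

*If $T_n$ attains this rate on $\{\mathbf P\in\mathscr C:\nu=0\}$, then for every $t>0$,*

$$\liminf_{n\to\infty}\mathbf P_*\big(n^{(\alpha-1)/\alpha}(T_n-b_*)>t\big)>0.$$

*Proof.* The upper bound is Proposition 3.4. For the lower bounds take $\mathbf P_n=\mathbf P^R$ with $R=\epsilon n^{1/\alpha}$. Then $nR^{-\alpha}=\epsilon^{-\alpha}$, so Proposition 5.1 gives (6.1). By (5.2),

$$n^{(\alpha-1)/\alpha}\big(b(\mathbf P_n)-b_*\big)\ge c_*\epsilon^{1-\alpha},$$

which is arbitrarily large for small $\epsilon$. The last two paragraphs of the proof of Theorem 6.1 now apply with $b$ in place of $a$. $\square$

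Although $r(\beta)\to1/2$ as $\beta\to\infty$, even exponentially decaying immigration tails do not allow the rate $n^{-1/2}$.

**Theorem 6.4.** *Let $\Upsilon:[1,\infty)\to[0,\infty)$ be nonincreasing, and put*

$$\mathscr C(\Upsilon)=\{\mathbf P\in\mathscr C:\nu(u,\infty)\le\Upsilon(u)\text{ for all }u\ge1\}.$$

*Some estimator of $a$ attains the rate $n^{-1/2}$ on $\mathscr C(\Upsilon)$ if and only if $\Upsilon(u)=0$ for some $u$.*

*Proof.* If $\Upsilon(u)=0$, apply Theorem 6.1(i) with $\beta=\infty$ and with $K\vee u$ in place of $K$.

Suppose now that $\Upsilon>0$ everywhere and that $T_n$ attains the rate. Choose $t$ such that $\mathbf P(\sqrt n|T_n-a|>t)\le1/4$ for all large $n$ and all $\mathbf P\in\mathscr C(\Upsilon)$. Put $M=1/(16C_*)$. Since $\alpha<2$, we can fix $R\ge1$ with $\sqrt M\,R^{1-\alpha/2}>2t$. Let

$$q=\sqrt{M/(nR^\alpha)},\qquad \mathbf P_n=\mathbf P^{R,q}.$$

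For large $n$, the product $qR$ is small and $q\le\Upsilon(2R)$, so $\mathbf P_n\in\mathscr C(\Upsilon)$. By (5.3), $\sqrt n(a(\mathbf P_n)-a_*)>2t$.

The event $\{\sqrt n|T_n-a_*|\le t\}$ thus has probability at least $3/4$ under $\mathbf P_*$ and at most $1/4$ under $\mathbf P_n$. By Proposition 5.1(i), these probabilities differ asymptotically by at most $1/4$. This is a contradiction. $\square$

The last theorem covers the SCIR-model itself.

**Theorem 6.5.** *For each model in $\mathscr C$ with $\nu=0$, the estimator (1.6) satisfies*

$$\sqrt n\,(a_n^\circ-a)\xrightarrow{\rm d}N(0,\tau^2),\qquad \tau^2=\mathbf E\eta_1^2+2\sum_{k\ge2}\mathbf E(\eta_1\eta_k)\in[0,\infty).$$

*Here, with $y_0=v(1)$, $h(y)=L(1+y)/L(y)$ and $D_k=e^{-X_k}-e^{-y_0X_{k-1}-w_1(1)}$,*

$$\eta_k=\int_{y_0}^1\frac{(X_{k-1}-G'(z))e^{-zX_{k-1}}}{zL(z)}\,dz-\frac{G'(y_0)}{y_0h'(y_0)L(1)}\big(e^{-X_{k-1}}-h(y_0)\big)D_k.$$

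*Proof.* Let $I\subset(0,\infty)$ be a compact interval and let $j\ge0$. The functions $x\mapsto x^je^{-zx}$ are bounded uniformly in $z\in I$. The supremum of $|\hat L^{(j)}-L^{(j)}|$ on $I$ is at most its value at one point plus the integral of $|\hat L^{(j+1)}-L^{(j+1)}|$ over $I$. By (2.4), this supremum is $O_p(n^{-1/2})$. The same bound follows for $\hat G-G$, $\hat h-h$ and their derivatives.

The computation in (3.1) gives $h'(y_0)\ge H>0$. Proposition 3.2 gives $\hat v(1)-y_0=O_p(n^{-1/2})$. With probability tending to one, $\hat v(1)$ lies in $(0,1)$ and $\hat h$ is strictly increasing, so that $\hat h(\hat v(1))=Y(1)$. Taylor's formula and (3.2) then yield

$$\hat v(1)-y_0=\frac1{nh'(y_0)L(1)}\sum_{k=1}^n\big(e^{-X_{k-1}}-h(y_0)\big)D_k+o_p(n^{-1/2}).$$

Since $\psi(z)=az$, identity (1.5) reads $a=\int_{y_0}^1G'(z)z^{-1}\,dz$. Consequently

$$a_n^\circ-a=\int_{y_0}^1\frac{\hat G'(z)-G'(z)}z\,dz-\frac{G'(y_0)}{y_0}\big(\hat v(1)-y_0\big)+o_p(n^{-1/2}).$$

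We also have the exact formula

$$\hat G'(z)-G'(z)=\frac1{n\hat L(z)}\sum_{k=1}^n\big(X_{k-1}-G'(z)\big)e^{-zX_{k-1}}.$$

Together these give $a_n^\circ-a=n^{-1}\sum_{k=1}^n\eta_k+o_p(n^{-1/2})$.

The sequence $\{\eta_k\}$ is stationary, bounded and centered. Its strong mixing coefficients are summable by Lemma 2.3. For such a sequence, the central limit theorem of Ibragimov (1962) states that the series defining $\tau^2$ converges and that $n^{-1/2}\sum_{k=1}^n\eta_k\to N(0,\tau^2)$ in law. $\square$
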